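# THE CRITICAL SOBOLEV EXPONENT FOR THE HAMILTONIAN FLOW OF A REGULAR VARIATIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that an arc $x$ minimizes

$$(1.1)\quad \int_0^1 L(t,x(t),\dot x(t))\,dt$$

among arcs in $\mathbf R^n$ with the same endpoints, and let $H$ be the Hamiltonian of $L$. For smooth regular problems, the classical theory makes two assertions. The first is that $x$ lifts to a solution of

$$(1.2)\quad \dot x=H_p(t,x,p),\qquad \dot p=-H_x(t,x,p).$$

The second is that these solutions are determined by their initial values and form a volume-preserving flow.

Clarke [**7**] extended the first assertion to Lipschitz data. He obtained Euler and Erdmann conditions for (1.1) and, for control problems, the inclusion

$$(1.3)\quad (\dot H,-\dot p,\dot x)\in\partial H(t,x,p).$$

Here $\partial H$ is the generalized gradient, and $\dot H$ is the derivative of $H$ along the arc. The first component is the Erdmann condition, which in the autonomous case says that $H$ is conserved.

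This article asks how much smoothness the second assertion requires, if a null set of initial values may be discarded. We treat regular problems: $H$ is smooth in $p$, its $p$-derivatives are locally Lipschitz in $(t,x,p)$, and $H_{pp}$ is positive definite. The force $H_x$ is locally bounded but rough. The model is $H=\frac12|p|^2+V(t,x)$.

The critical amount of smoothness turns out to be one half of a derivative of the force. In § 2 we assume that $H_x$ and its $p$-derivatives have $s>1/2$ derivatives in $x$, locally in $L^2$. Under a linear growth condition, (1.2) then has exactly one volume-preserving flow, in every dimension. In § 4 we construct an autonomous potential in the plane whose gradient is Hölder continuous of every exponent below $1/2$, and for which a bounded distribution of initial states has two different bounded evolutions.

In § 3 we prove the stronger statement that almost every initial value admits only one solution. This requires the Sobolev hypothesis to be replaced by a Hölder condition of exponent $\alpha>n/(n+1)$. For autonomous problems with $n\ge2$, the Erdmann condition lowers the requirement to $\alpha>(n-1)/n$. By § 4, the first bound is sharp for $n=1$ and the second for $n=2$. We do not decide whether they are sharp in higher dimensions, nor do we treat the endpoint $s=1/2$.

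The flow theories of DiPerna and Lions [**9**], Bouchut [**4**] and Ambrosio [**2**] require one full derivative, in the Sobolev or $BV$ sense. The closest earlier result, and the best known to us for general forces in every dimension, is due to Champagnat and Jabin [**6**]. They proved well-posedness of Newton's equation for bounded forces in $W^{3/4,2}$, and indicated $1/2$ as a limit for stability estimates of their kind. Hartman and Wintner [**12**] showed that individual geodesics of a $C^{1,\alpha}$ metric can branch or fail to minimize.

We borrow several ideas. Measures on the space of arcs are used as in [**2**], and Lipschitz estimates off small sets are modelled on [**8**]. The gain of half a derivative for free motion is the averaging lemma of [**11**]. Our positive kernel is a localized form of the multiplier of Jabin, Lin and Tadmor [**13**]. Averaging over translates of an arc, as in § 3, appears in [**5**]. The example combines accumulating layers, as in [**1**], with stochastic acceleration [**14**]. The new ingredient is an averaging estimate that depends only on the relative motion of pairs of arcs, and can therefore be iterated.

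**2. The flow above the critical exponent.**

2.1. *The setting.* Write $z=(x,p)$, and let $H:[0,1]\times\mathbf R^{2n}\to\mathbf R$ be Borel. We use the following hypotheses.

$(H_1)$ $H(t,\cdot)$ is locally Lipschitz, uniformly in $t$, and is $C^\infty$ in $p$. Each $\partial_p^\beta H$ with $\beta\ne0$ is locally Lipschitz in $(t,x,p)$.

$(H_2)$ $H_{pp}$ is everywhere positive definite.

$(H_3)$ For each multi-index $\beta$ and test function $\chi(x)$, the function $\chi\,\partial_p^\beta H_x(\cdot,\cdot,p)$ is bounded in $L^2(0,1;W^{s,2}(\mathbf R^n))$ for $p$ in bounded sets.

$(H_4)$ $|H_x|+|H_p|\le c(1+|z|)$ a.e.

A *solution* is an absolutely continuous arc $z$ such that, for almost every $t$, $H(t,\cdot)$ is differentiable at $z(t)$ and (1.2) holds.

*Definition.* An *ensemble* is a finite Borel measure $\Pi$ on $C([0,1];\mathbf R^{2n})$, carried by solutions, under which the distribution of $z(t)$ has a density bounded uniformly in $t$.

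2.2. *The main theorem.*

THEOREM 2.1. *Assume $(H_1)$–$(H_3)$ with $s>1/2$, and let $\Pi$ be an ensemble. For each $\epsilon>0$ there are a Borel set $G$ of arcs, whose complement has $\Pi$-measure less than $\epsilon$, and a constant $K$ such that*

$$(2.1)\quad \max_t|z(t)-z'(t)|\le K\min_t|z(t)-z'(t)|\qquad(z,z'\in G).$$

COROLLARY 2.1. *Assume also $(H_4)$. There is a Borel map assigning to almost every $z_0$ a solution $\Phi(\cdot,z_0)$ with initial value $z_0$, such that:*

(a) *each $\Phi(t,\cdot)$ preserves Lebesgue measure;*

(b) *for every ensemble $\Pi$, one has $z=\Phi(\cdot,z(0))$ for $\Pi$-almost every $z$;*

(c) *the flows obtained by mollifying $H$ in $z$ converge to $\Phi$, uniformly in $t$ and locally in measure in $z_0$;*

(d) *if $H$ is locally Lipschitz in $(t,z)$, then almost every $\Phi(\cdot,z_0)$ satisfies* (1.3).

*Remark.* By (b), $\Phi$ is the only volume-preserving selection of solutions, up to null sets. The superposition principle [**3**] represents every nonnegative, weakly continuous solution of Liouville's equation in $L^\infty(0,1;L^1\cap L^\infty)$ by an ensemble. Such solutions are therefore determined by their initial data.

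If the generalized gradient of $H(t,\cdot)$ is a single point almost everywhere, solutions of the Hamiltonian inclusion yield the same ensembles as solutions of (1.2). Otherwise we make no claim about the additional solutions of the inclusion.

2.3. *Reduction to bounded arcs.* In proving the theorem we may restrict $\Pi$ to the arcs satisfying $\max|z|\le R$. Let $\Omega$ be the set where $|x|,|p|\le R+1$, and put $a=H_p$. On $[0,1]\times\Omega$,

$$(2.2)\quad a\text{ and }a_p\text{ are Lipschitz},\qquad a_p\xi\cdot\xi\ge c|\xi|^2.$$

Multiply $-H_x$ by smooth cutoffs in $x$ and $p$ equal to $1$ on $\Omega$, and expand in a Fourier series in $p$ on a large cube. With $e_k(p)=e^{i\lambda k\cdot p}$ for a suitable $\lambda>0$, we obtain, a.e. on $[0,1]\times\Omega$,

$$(2.3)\quad -H_x=\sum_{k\in\mathbf Z^n}e_k(p)f_k(t,x),\qquad \sum_k(1+|k|)c_k<\infty,$$

where $c_k=\|f_k\|_\infty+\|f_k\|_{L^2W^{s,2}}$. The summability follows from $(H_1)$ and $(H_3)$ by integration by parts in $p$.

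Our arcs are uniformly Lipschitz, and $x$ is $C^1$. By (2.2), the map $p\mapsto a(t,x,p)$ is injective with Jacobian bounded below. Hence the distributions of $(x(t),\dot x(t))$ have uniformly bounded densities and supports.

For two arcs we always write

$$h=x'-x,\qquad q=p'-p.$$

The letter $J$ denotes a compact interval, and $\operatorname{osc}_J$ the diameter of the range over $J$. Constants $C$ do not depend on the arcs, intervals or scales involved. Constants $K$ may depend on a chosen set of arcs.

*Remark.* The proof of Theorem 2.1 uses only (2.2) and (2.3). Parts (a)–(c) of the corollary use in addition that the vector field is divergence-free and has linear growth. These conclusions therefore also hold for $\ddot x=F(t,x)$, with any bounded $F$ locally in $L^2W^{s,2}$, $s>1/2$. The force need not be a gradient.

2.4. *An averaging lemma.* For a function $g(t,x)$, set

$$g^*(z)=\sup_J\Big|\int_J g(t,x(t))\,dt\Big|.$$

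LEMMA 2.1. *Let $r=2^{-j}$ with $j\ge1$, and let $\eta\ge r$. Let $G$ be a Borel set such that, for all $z,z'\in G$ and all $J$,*

$$(2.4)\quad \sup_J|h|\le r\quad\text{implies}\quad\operatorname{osc}_J\dot h\le\eta.$$

*If the Fourier transform in $x$ of $g\in L^2([0,1]\times\mathbf R^n)$ is supported in $D=\{1/(2r)\le|\xi|\le2/r\}$, then*

$$(2.5)\quad \|g^*\|_{L^2(G,\Pi)}\le Cj^{3/2}\eta^{1/2}\|g\|_2.$$

*Proof.* Let $\phi$ be a bounded real function on $G$ of norm $1$ in $L^2(G,\Pi)$. Let $u_t(x,v)$ be the density of the image of $\phi\Pi$ under $z\mapsto(x(t),\dot x(t))$, and put $\rho_t=\int u_t\,dv$. The density bound and Schwarz's inequality give $\|u_t\|_2\le C$. The same holds with $|\phi|$ in place of $\phi$. We first prove

$$(2.6)\quad \int_0^1\!\int_D|\hat\rho_t|^2\,d\xi\,dt\le Cj\eta.$$

Choose an even $\psi\in C_c^\infty$, supported in the unit ball, with $\hat\psi\ge0$ everywhere and $\hat\psi>0$ for $|\xi|\le2$. The convolution square of a narrow even mollifier will do. Put $\psi_r=r^{-n}\psi(\cdot/r)$ and

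$$m(v)=\int_0^\infty(4\pi\sigma)^{-n/2}e^{-|v|^2/4\sigma}e^{-\sigma}\sigma^{-3/2}\,d\sigma.$$

Then $m\le C|v|^{-n-1}$, $|\nabla m|\le C|v|^{-n-2}$, and $|v|^2m$ is integrable. Writing $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$, we have

$$\int(1-\cos\zeta\cdot v)\,m(v)\,dv=\int_0^\infty(1-e^{-\sigma|\zeta|^2})e^{-\sigma}\sigma^{-3/2}d\sigma=2\sqrt\pi\,(\langle\zeta\rangle-1).$$

Differentiate this identity twice, and note that the Hessian of $\langle\zeta\rangle$ is at least $\langle\zeta\rangle^{-3}I$. It follows that the integrable kernel

$$A(x,v)=-m(v)\,D^2\psi_r(x)(v,v)$$

satisfies $\hat A(\xi,\zeta)\ge c\,\hat\psi(r\xi)|\xi|^2\langle\zeta\rangle^{-3}$.

Since the velocities are bounded, $\rho_t=\int u_t\chi(v)\,dv$ for a fixed test function $\chi$. The Parseval formula in $v$ and Schwarz's inequality give

$$|\hat\rho_t(\xi)|^2\le C\int|\hat u_t(\xi,\zeta)|^2\langle\zeta\rangle^{-3}d\zeta.$$

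Consequently the left side of (2.6) is at most $Cr^2Q$, where

$$Q=\int_0^1\langle A*u_t,u_t\rangle\,dt=\iint\phi(z)\phi(z')\int_0^1A(h,\dot h)\,dt\,d\Pi\,d\Pi.$$

We estimate the inner integral for a fixed pair of arcs. Let $R_1$ bound all relative velocities, and define

$$\Gamma(x,v)=r^{-n-2}\min\{|v|^{1-n},\,\eta|v|^{-n}\}\qquad(|x|\le r,\ |v|\le R_1),$$

with $\Gamma=0$ elsewhere. Since $\eta\ge2^{-j}$, we have $\|\Gamma\|_1\le Cr^{-2}j\eta$.

The integrand $A(h,\dot h)$ vanishes unless $|h|<r$. Take a component of $\{t:|h(t)|<r\}$, and let $w$ be one value of $\dot h$ on it. By (2.4), $|\dot h-w|\le\eta$ on its closure.

If $|w|\le2\eta$, then $|\dot h|\le3\eta$, and so $|A(h,\dot h)|\le C\Gamma(h,\dot h)$.

If $|w|>2\eta$, then $|\dot h|>\eta$, and all points of the segment from $w$ to $\dot h$ have norm comparable to $|\dot h|$. Hence $|m(\dot h)\dot h-m(w)w|\le C\eta|\dot h|^{-n-1}$, which gives

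$$A(h,\dot h)=-\frac d{dt}\big[m(w)\,w\cdot\nabla\psi_r(h)\big]+O(\Gamma(h,\dot h)).$$

The bracket vanishes at any end of the component where $|h|=r$. The only other possible ends are $t=0$ and $t=1$. There the bracket is at most $Cr^{-n-1}|\dot h|^{-n}\le C\Gamma(h,\dot h)$ in absolute value.

Summing over the components, we find

$$\Big|\int_0^1A(h,\dot h)\,dt\Big|\le C\int_0^1\Gamma(h,\dot h)\,dt+C\sum_{t=0,1}\Gamma(h(t),\dot h(t)).$$

Young's inequality, applied at each time, now gives $Q\le C\|\Gamma\|_1$. This proves (2.6).

Because $\int\phi\,g(t,x(t))\,d\Pi=\int g\rho_t\,dx$, duality turns (2.6) into

$$(2.7)\quad \int_G\Big|\int_0^1g(t,x(t))\,dt\Big|^2d\Pi\le Cj\eta\|g\|_2^2.$$

Apply (2.7) to $1_I(t)g$ for each dyadic interval $I$ of length $2^{-l}$, and add the results. The largest of the integrals over these intervals then has $L^2$ norm at most $C(j\eta)^{1/2}\|g\|_2$.

Any $J$ is a union of at most two dyadic intervals of each length $2^{-l}$, $0\le l\le j$, and at most two intervals shorter than $r$. The latter contribute at most $2r^{1/2}(\int_0^1|g(t,x(t))|^2dt)^{1/2}$, whose $L^2$ norm is at most $C\eta^{1/2}\|g\|_2$. Summation over $l$ yields (2.5).

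*Remark.* Bounded acceleration gives (2.4) with $\eta=Cr^{1/2}$. Up to logarithms, this recovers the gain of one quarter of a derivative known from [**10**], which corresponds to the exponent $3/4$ in [**6**]. We shall see that $\eta=Kr^\theta$ improves itself to nearly $Kr^{s+\theta/2}$. The fixed point of this improvement is $\theta=2s$, which exceeds $1$ exactly when $s>1/2$.

2.5. *Proof of Theorem* 2.1. Put $d_J=\sup_J|h|+\int_J|q|$, and consider the estimates

$$(P_\theta)\quad \operatorname{osc}_J\dot h\le K(\sup_J|h|)^\theta,\qquad\qquad(Q_\theta)\quad \operatorname{osc}_Jq\le K\,d_J^{\,\theta}.$$

We say that such an estimate *holds* if there is an increasing sequence of Borel sets, with union of full measure, on each of which it is valid for all pairs and all $J$ with some $K$. Since velocities are bounded, $(P_0)$ holds.

LEMMA 2.2. *Let $0\le\theta\le1$, $0<\gamma\le1$ and $\gamma<s+\theta/2$. If $(P_\theta)$ holds, so does $(Q_\gamma)$.*

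*Proof.* Take a Littlewood–Paley decomposition $f_k=\sum_{j\ge0}f_{kj}$ in $x$. The spectrum of $f_{kj}$ lies in $|\xi|\le2^{j+1}$, and for $j\ge1$ also in $|\xi|\ge2^{j-1}$. On a set $G$ where $(P_\theta)$ is valid, Lemma 2.1 gives

$$\|(\partial_x^\beta f_{kj})^*\|_{L^2(G)}\le K(1+j)^{3/2}\,2^{-j(s+\theta/2)}\,2^{(j+1)|\beta|}c_k.$$

For $j=0$ this follows simply from Schwarz's inequality. Therefore the function

$$(2.8)\quad W=\sum_{k,j,\beta}\frac{1+|k|}{\beta!}\,2^{j\gamma-j|\beta|}(\partial_x^\beta f_{kj})^*$$

belongs to $L^2(G)$ for each such $G$, and is finite $\Pi$-a.e.

Discarding a null set of arcs, we may assume that (2.3) and $|f_k|\le c_k$ hold along each arc at almost all times. We may also assume that $\sum_jf_{kj}(t,x(t))$ converges in $L^1(0,1)$ to $f_k(t,x(t))$. Both reductions follow from the density bound.

The norm $[b]_J=\sup_J|b|+\int_J|\dot b|$ is submultiplicative, and integration by parts gives

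$$(2.9)\quad \Big|\int_Jb(t)g(t,x(t))\,dt\Big|\le[b]_J\,g^*(z).$$

We have $[e_k(p)]_J\le C(1+|k|)$. Also $\delta:=[h]_J\le Cd_J$, since $|\dot h|\le C(|h|+|q|)$. Now

$$(2.10)\quad \dot q=\sum_k\big(e_k(p')-e_k(p)\big)f_k(t,x')+\sum_{k,j}e_k(p)\big(f_{kj}(t,x')-f_{kj}(t,x)\big).$$

Integrate over any subinterval of $J$. The first sum contributes at most $Cd_J$.

In the second sum, suppose first that $2^j\delta>1$. By (2.9), the term $(k,j)$ contributes at most

$$C(1+|k|)(2^j\delta)^\gamma\big(f_{kj}^*(z)+f_{kj}^*(z')\big).$$

Suppose next that $2^j\delta\le1$. By Bernstein's inequality, the series

$$f_{kj}(t,x')-f_{kj}(t,x)=\sum_{\beta\ne0}\frac{h^\beta}{\beta!}\,\partial_x^\beta f_{kj}(t,x)$$

converges uniformly. We apply (2.9) termwise, using $[h^\beta]_J\le\delta^{|\beta|}\le2^{-j|\beta|}(2^j\delta)^\gamma$.

Since $d_J$ is bounded, these estimates add up to

$$\operatorname{osc}_Jq\le C\big(1+W(z)+W(z')\big)\,d_J^{\,\gamma}.$$

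The sublevel sets of $W$ form the required sequence.

LEMMA 2.3. *For $0<\gamma\le1$, $(Q_\gamma)$ implies $(P_\gamma)$.*

*Proof.* By (2.2),

$$(2.11)\quad \dot h=B(t)q+O(|h|),\qquad B(t)=\int_0^1a_p(t,x,p+\sigma q)\,d\sigma,$$

where $B$ is uniformly Lipschitz and has a uniformly bounded inverse.

Let $r=\sup_J|h|$ and $\eta=\operatorname{osc}_J\dot h$. We may assume both are positive. On a subinterval $I$, the mean of $\dot h$ has norm at most $2r/|I|$, so $|\dot h|\le2r/|I|+\eta$ there. By (2.11), both $|I|\sup_I|q|$ and $d_I$ are at most $C(r+|I|\eta)$. Hence

$$\operatorname{osc}_I\dot h\le C\big(\operatorname{osc}_Iq+|I|\sup_I|q|+r\big)\le K(r+|I|\eta)^\gamma.$$

If $|J|\eta\le8r$, take $I=J$. Otherwise take $I$ of length $8r/\eta$ containing a point where $|\dot h|\ge\eta/2$. The mean of $\dot h$ on this $I$ has norm at most $\eta/4$, so $\operatorname{osc}_I\dot h\ge\eta/4$. In both cases $\eta\le4K(9r)^\gamma$, which proves the lemma.

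Fix $s'\in(1/2,s)$, and set $\theta_0=0$ and $\theta_{i+1}=\min\{1,s'+\theta_i/2\}$. Each step either reaches $1$ or increases $\theta_i$ by at least $s'-1/2$. Finitely many applications of the two lemmas therefore give $(Q_1)$. Combined with $|\dot h|\le C(|h|+|q|)$, this yields

$$|h(t)|+|q(t)|\le K\big(|h(t_0)|+|q(t_0)|\big)+K\Big|\int_{t_0}^t(|h|+|q|)\Big|$$

for all $t_0$ and $t$. Gronwall's inequality gives (2.1).

2.6. *Proof of Corollary* 2.1. The argument follows [**2**]. Let $X=(H_p,-H_x)$. Its mollifications $X^\epsilon$ have volume-preserving flows $\Phi^\epsilon$. Fix a probability measure $\mu$ on $\mathbf R^{2n}$ with bounded positive density. By $(H_4)$, the laws of $\Phi^\epsilon(\cdot,z_0)$ under $\mu$ are tight. Any limit $\Pi$ as $\epsilon\to0$ has bounded densities and initial distribution $\mu$.

To see that $\Pi$ is carried by solutions, consider the functional

$$z\mapsto\min\Big\{1,\Big|z(t)-z(0)-\int_0^tY(\tau,z(\tau))\,d\tau\Big|\Big\}.$$

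It is continuous when $Y$ is bounded and continuous. Changing $Y$ changes its mean by at most a constant times the $L^1$ distance of the fields on a large ball, plus the mass of the arcs leaving that ball. Since $X^\epsilon\to X$ locally in $L^1$, the mean under $\Pi$ vanishes for $Y=X$. Thus $\Pi$ is an ensemble.

Apply Theorem 2.1 with $\epsilon=2^{-i}$ and take the lower limit of the resulting sets. It follows that every ensemble is carried by a $\sigma$-compact set on which $z\mapsto z(0)$ is injective. For $\Pi$, the inverse of this map defines $\Phi$. Applying the same observation to $\Pi+\Pi'$, for any other ensemble $\Pi'$, proves (b).

Any limit of the joint laws of $(\Phi^\epsilon,\Phi)$ has two ensembles as marginals and is carried by pairs with equal initial values. By (b) it is carried by the diagonal, which proves (c). Part (a) follows by passing to the limit in $\int\varphi(\Phi^\epsilon(t,z_0))\,dz_0=\int\varphi$ for $\varphi\in C_c$, the integrands being supported in a fixed ball.

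In case (d), Rademacher's theorem and (a) show that, along almost every arc, $H$ is differentiable in $(t,z)$ at almost all times. The chain rule gives $(\dot H,-\dot p,\dot x)=\nabla H$, which belongs to $\partial H$.

**3. Uniqueness among all solutions.** Theorem 2.1 says nothing about an exceptional solution that no ensemble sees. To exclude such solutions we replace $(H_3)$ by:

$(H_3')$ Each $\partial_p^\beta H$ has an $x$-gradient that is Hölder continuous in $x$ with exponent $\alpha\in(0,1)$, uniformly on bounded sets of $(t,x,p)$.

Then $H(t,\cdot)$ is $C^1$, and $(H_3)$ holds for every $s<\alpha$.

3.1. *The general case.*

THEOREM 3.1. *Assume $(H_1)$, $(H_2)$, $(H_4)$, and $(H_3')$ with $\alpha>n/(n+1)$. For almost every $z_0$, the arc $z=\Phi(\cdot,z_0)$ has the following properties.*

(a) *It is the only solution with initial value $z_0$.*

(b) *For each $R'$ there is $\delta>0$ such that, if $|J|<\delta$, any solution $z'$ on $J$ with $|p'|\le R'$ and with $x'=x$ at both ends of $J$ coincides with $z$.*

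*Proof.* Let $\Pi$ be the ensemble formed by $\Phi$ from Lebesgue measure on a ball, and use the notation of § 2.3. We know that $(P_1)$ holds, and that (2.8) with $\gamma=1$ is finite a.e. The $f_k$ are now Hölder continuous in $x$ with a common compact support. Enlarging the $c_k$ while preserving (2.3), we have

$$\|f_{kj}\|_\infty+\|f_{kj}\|_2\le c_k2^{-j\alpha}.$$

We claim that there is $\epsilon>0$ with the following property. For almost every $z$ there is $K$ such that

$$(3.1)\quad \operatorname{osc}_Jq\le K(d_J+\varrho^{1+\epsilon}),\qquad \varrho=\sup_J|z'-z|,$$

for every $J$ and *every* solution $z'$ on $J$ with $\varrho$ sufficiently small.

We use (2.10). If $h\equiv0$, its second sum vanishes and the claim is clear. Otherwise choose $l\ge1$ with

$$2^{-l-1}<\sup_J|h|+\sup_J|\dot h|\le2^{-l}.$$

Then $2^{-l}\le C\varrho$. As in Lemma 2.2, the first sum and the terms with $j\le l$ contribute at most $C(1+W(z))d_J$. That estimate involves no averaging along $z'$.

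It remains to bound the sum over $k$ and $j>l$ of

$$(3.2)\quad \Big|\int_Je_k(p)f_{kj}(t,x+h)\,dt\Big|,$$

uniformly over all $J$ and all $h$ with $|h|,|\dot h|\le2^{-l}$, including $h=0$.

Put $M=2^{j-l}$ and divide $[0,1]$ into $M$ equal intervals $I$. On $I\cap J$ we have $[h-y]_{I\cap J}\le C2^{-j}$ for some $y\in2^{-j}\mathbf Z^n$ with $|y|\le C2^{-l}$. There are at most $CM^n$ such lattice points. Expand $f_{kj}$ about $x+y$, and apply (2.9) and Schwarz's inequality. This bounds (3.2) by

$$U_{kjl}=C(1+|k|)M^{1/2}\sum_\beta\frac{(C2^{-j})^{|\beta|}}{\beta!}\Big(\sum_{I,y}\big|\big(1_I\,\partial_x^\beta f_{kj}(\cdot,\cdot+y)\big)^*\big|^2\Big)^{1/2},$$

which is a function of $z$ alone. On a set $G$ where $(P_1)$ is valid, Lemma 2.1 gives

$$\|U_{kjl}\|_{L^2(G)}\le K(1+|k|)c_k\,j^{3/2}\,2^{(j-l)(n+1)/2-j/2-j\alpha}.$$

We use this for $l<j\le l(n+1)/n$. The exponent of $2$ is affine in $j$. At the ends of this range it equals $-l(\alpha+1/2)$ and $-l\alpha(n+1)/n$. Choose $\epsilon>0$ with

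$$1+\epsilon<\min\{\alpha+1/2,\ \alpha(n+1)/n\}.$$

Then $\sum2^{l(1+\epsilon)}U_{kjl}$, taken over all $k,l$ and these $j$, is finite a.e. For larger $j$, we bound (3.2) by $c_k2^{-j\alpha}$, and these bounds add up to at most $C2^{-l(1+\epsilon)}$. This proves (3.1).

Suppose that $z'(0)=z(0)$, and let $\varrho(t)=\sup_{[0,t]}|z'-z|$. While $\varrho(t)$ is small, (3.1) and Gronwall's inequality give $\varrho(t)\le K\varrho(t)^{1+\epsilon}$. Since $\varrho$ is continuous and starts at $0$, it vanishes identically. This is (a).

In (b), the arc $z'$ stays in a fixed bounded set by $(H_4)$. We have $\sup_J|h|\le C|J|\varrho$ and $\int_J\dot h=0$. Integrating (2.11) gives

$$\varrho\le C\operatorname{osc}_Jq+C|J|\varrho.$$

Since $\operatorname{osc}_Jq\le C|J|$, we get $\varrho\le C|J|$. For short $J$ we may thus insert (3.1), obtaining $\varrho\le K(|J|+|J|^\epsilon)\varrho$. Hence $\varrho=0$.

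*Remark.* Let $L=\frac12|v|^2-V(t,x)$, where $V$ and $V_x$ are bounded and the hypotheses of the theorem hold. Minimizers with fixed endpoints exist, solve (1.2), and have bounded acceleration. Part (b) then gives a converse to the necessary condition: sufficiently short pieces of almost every extremal are the unique minimizers for their endpoints.

3.2. *Use of the Erdmann condition.*

COROLLARY 3.1. *Let $n\ge2$, and let $H$ be independent of $t$. Assume $(H_1)$, $(H_2)$, $(H_4)$, and $(H_3')$ with $\alpha>(n-1)/n$. Then almost every initial value admits exactly one solution.*

*Proof.* Near a point where $H_p\ne0$, choose orthogonal coordinates $x=(y,\tilde x)$ and $p=(w,\tilde p)$ with $H_w>0$. Solve $H=E$ in the form $w=-\tilde H_E(y,\tilde x,\tilde p)$.

Since $H$ is $C^1$, it is constant along every solution. With $y$ as the independent variable, $(\tilde x,\tilde p)$ therefore solves Hamilton's equations for $\tilde H_E$. Time is recovered from $dt=dy/H_w$.

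Implicit differentiation shows that $\tilde H_E$ satisfies $(H_1)$, $(H_2)$ and $(H_3')$ locally, with $n-1$ degrees of freedom. To extend it globally, interpolate with cutoffs to its quadratic Taylor polynomial in $\tilde p$ at the base point. Choosing first the $\tilde p$-neighbourhood and then the $(y,\tilde x,E)$-neighbourhood small preserves $(H_2)$. The extension satisfies $(H_4)$.

Apply Theorem 3.1 for each $E$ and each initial $y$, and then Fubini's theorem. We obtain a neighbourhood $U$ and $\delta>0$ such that the points of $U$ admitting two solutions on $[0,\delta]$ form a null set. (This set is $\sigma$-compact, hence measurable.) Countably many such $U$ cover $\{H_p\ne0\}$. The flow $\Phi$ exists because $\alpha>1/2$, and almost every one of its arcs avoids these null sets at all rational times.

Almost every arc also avoids $\{H_p=0\}$. Indeed, in a bounded region the set $\{|H_p|\le\epsilon\}$ has measure $O(\epsilon^n)$. An arc meeting $\{H_p=0\}$ spends time at least $c\epsilon$ in that set. The initial values of such arcs thus have measure $O(\epsilon^{n-1})$ for every small $\epsilon$.

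Suppose another solution left one of the remaining arcs at time $t_0$. Then $z(t_0)$ lies in some $U$. For a rational $t\le t_0$ close enough to $t_0$, the point $z(t)$ would belong to the exceptional subset of $U$, a contradiction.

*Example.* Let $g$ be a Riemannian metric on $\mathbf R^n$ with $g$, $g^{-1}$ and $\nabla g$ bounded. The Hamiltonian $(1+g^{ij}p_ip_j)^{1/2}$ generates its geodesics and satisfies $(H_1)$, $(H_2)$ and $(H_4)$. By Corollary 2.1, the volume-preserving geodesic flow exists and is unique if $\nabla g\in W^{s,2}_{\rm loc}$ with $s>1/2$. If $n=2$ and $g\in C^{1,\alpha}$ with $\alpha>1/2$, almost every tangent vector starts exactly one geodesic.

**4. Failure below the critical exponent.**

THEOREM 4.1. *There is a compactly supported function $V$ on $\mathbf R^2$, of class $C^{1,\alpha}$ for every $\alpha<1/2$, such that the Hamiltonian $\frac12|p|^2+V(x)$ has two ensembles with equal distributions at $t=0$ and different distributions at $t=1$. The initial values admitting more than one solution have positive measure. The same conclusions hold for $n=1$, with a potential $V(t,x)$ of the same class.*

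*Remark.* These Hamiltonians satisfy $(H_1)$–$(H_4)$ for every $s<1/2$. Adding free coordinates gives examples in all higher dimensions.

4.1. *The potential.* We treat the two cases together. In the autonomous case, write $(y,x)$ for position and $(w,p)$ for momentum. In the other case, put $y=t$ and $w\equiv1$. We take initial values with $|x_0|<1$ and $|p_0|<1/2$. In the autonomous case we also require $-1<y_0<0$ and $3<w_0<4$.

The potential will vanish for $y\le0$. As long as $|p|\le1$ and $|V|\le1$, the motion obeys

$$(4.1)\quad \frac{dx}{dy}=\frac pw,\qquad\frac{dp}{dy}=-\frac{V_x}w.$$

In the autonomous case, $w=(w_0^2+p_0^2-p^2-2V)^{1/2}\in[2,5]$. In both cases such a motion reaches $y=1$ by time $1$, with $|x|<3$.

Let $G$ be white noise on the line convolved with a nonzero smooth function supported in $[0,1]$. This is a smooth stationary Gaussian process, and its restrictions to sets more than distance $1$ apart are independent. Let $G_{kj}$ be independent copies of $G$.

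Choose a smooth $\chi\ge0$ of integral $1$, supported in $(0,1)$. Choose a smooth cutoff $\omega$ equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. For $k\ge k_0$, where $k_0$ is large, set

$$y_k=1/k,\qquad\kappa_k=2^{-k},\qquad N_k=k^72^k,$$

$$V_k(y,x)=\kappa_k^{3/2}\,\omega(x)\sum_{j=0}^{2^k-1}\chi\big(N_k(y-y_k)-j\big)\,G_{kj}(N_kx).$$

The function $V_k$ is supported in the *layer* $y_k\le y\le y_k+k^{-7}$, which consists of $2^k$ *strips* of width $1/N_k$. The layers are disjoint and are met in decreasing order of $k$.

Call $G_{kj}$ *moderate* if it and its first two derivatives are bounded by $k$ on $[-4N_k,4N_k]$. By the Gaussian tail bound on unit intervals, this fails with probability at most $CN_ke^{-ck^2}$. Hence all processes in layer $k$ are moderate except with probability $Ck^{-2}$. In that case $\|D^iV_k\|_\infty\le Ck\kappa_k^{3/2}N_k^i$ for $i\le2$, and therefore

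$$(4.2)\quad \|V_k\|_{C^{1,\alpha}}\le Ck^{15}2^{(\alpha-1/2)k}.$$

4.2. *Passage through one layer.* Consider two motions with the same initial momentum. We say that they satisfy $(S_k)$ if, on reaching $y=y_k$,

$$|x-x'|\ge k^{-5}\kappa_k,\qquad |p-p_0|,\ |p'-p_0|\le(k+2)\kappa_k.$$

LEMMA 4.1. *Given states satisfying $(S_k)$, the following holds except with probability $Ck^{-2}$. The motions cross layer $k$, satisfy $(S_{k-1})$, and leave the layer with $|p-p'|\ge k^{-2}\kappa_k$.*

*Proof.* Write $\kappa=\kappa_k$ and $N=N_k$, and put $u_0=p_0/w_0$. Say that strip $j$ is *reached normally* if, in all earlier strips of the layer, the processes were moderate and both momenta stayed within $k\kappa$ of their values at $y_k$.

Under these conditions $w=w_0+O(k\kappa)$ and $dx/dy=u_0+O(k\kappa)$ for both motions. Thus $x-x'$ changes by only $O(k^{-6}\kappa)$ within the layer.

If strip $j$ is reached normally, let $x_j,x_j'$ be the positions at its beginning. Otherwise let them be the positions at $y_k$. In either case they depend only on the earlier processes, and $N|x_j-x_j'|\ge k^2/2>3$. Define

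$$Y_j=-\frac1{w_0}\int_0^1\chi(\sigma)\,\frac{dG_{kj}}{dx}(Nx_j+\sigma u_0)\,d\sigma,$$

and define $Y_j'$ in the same way from $x_j'$.

By stationarity and the finite range of dependence, $Y_j$ and $Y_j'$ are, conditionally on the past, independent centred Gaussian variables of a fixed variance. This variance is

$$w_0^{-2}\int|\hat\chi(u_0\xi)|^2\xi^2\,\Sigma(\xi)\,d\xi,$$

where $\Sigma$ is the spectral density of $G$. It is bounded above and away from zero for $|u_0|\le1$, because $\Sigma>0$ a.e. and $\hat\chi(0)\ne0$. Consequently all the $Y_j$ and $Y_j'$ are independent and identically distributed.

Put $Z_j=\kappa^{1/2}\sum_{i<j}Y_i$, and define $Z_j'$ likewise. By Kolmogorov's inequality, outside an event of probability $Ck^{-2}$ all the processes are moderate and $|Z_j|,|Z_j'|\le k/2$ for $j\le2^k$. We work outside this event.

While the momenta remain within $k\kappa$ of their entry values, (4.1) shows that $p$ changes across strip $j$ by

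$$\kappa^{3/2}\big(Y_j+O(k^2\kappa)\big),$$

and varies within the strip by $O(k\kappa^{3/2})$. There are $1/\kappa$ strips. Hence, throughout strip $j$,

$$(4.3)\quad p-p(y_k)=\kappa Z_j+O(k^2\kappa^{3/2}).$$

For large $k$ this is strictly less than $k\kappa$ in absolute value, and the same is true for $p'$. By continuity, the assumed bounds persist through the whole layer. They give the momentum inequalities in $(S_{k-1})$, since $(2k+2)\kappa_k=(k+1)\kappa_{k-1}$.

The variable $Z=Z_{2^k}-Z'_{2^k}$ is Gaussian with uniformly bounded density. By (4.3), the difference $p-p'$ on exit is a constant plus $\kappa Z+O(k^2\kappa^{3/2})$. Its absolute value is less than $k^{-2}\kappa$ with probability at most $Ck^{-2}$.

The layer is followed by a gap of width $\tau\ge ck^{-2}$. In the gap, $dx/dy$ is a smooth function $u(p)$ with $du/dp\ge c$. Linearizing $u$ at $p_0$, we find that at $y_{k-1}$

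$$x-x'=\text{constant}+\tau\,\frac{du}{dp}(p_0)\,\kappa Z+O(k^{-6}\kappa),$$

where the constant depends only on the entry states. The position inequality in $(S_{k-1})$ thus fails with probability at most $Ck^{-3}$. This proves the lemma.

4.3. *Proof of Theorem* 4.1. Let $V^K=\sum_{k=k_0}^KV_k$. In this smooth potential, compare the motions from $z_0$ and from its translate by $\kappa_K$ in the $x$-direction. They satisfy $(S_K)$.

Apply Lemma 4.1 successively to the layers $K,K-1,\dots,k_0$. If $k_0$ is large enough, then with probability at least $1/2$ all the processes with $k\ge k_0$ are moderate and

$$(4.4)\quad |p(1)-p'(1)|\ge\delta:=k_0^{-2}\kappa_{k_0}.$$

This bound is uniform in $K$ and $z_0$.

Now let $z_0$ be uniformly distributed in the box of § 4.1. By Fubini's theorem and Fatou's lemma for upper limits, there is a realization with all processes moderate such that, for infinitely many $K$, (4.4) holds for at least one quarter of the box. Fix this realization. By (4.2), $V^K$ converges to a compactly supported function $V$ in $C^{1,\alpha}$ for every $\alpha<1/2$.

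The pairs of motions are uniformly bounded and uniformly Lipschitz. Along a subsequence of these $K$, their joint laws converge to a measure $\Theta$. Since $\nabla V^K\to\nabla V$ uniformly, $\Theta$ is carried by pairs of solutions for $V$ with equal initial values. Its two marginals are ensembles, by Liouville's theorem for $V^K$. The closed condition (4.4) has $\Theta$-measure at least $1/4$. In particular, uniqueness fails for a set of initial values of positive measure.

Finally, restrict $\Theta$ to one of the sets $\{p(1)-p'(1)\ge\delta\}$ and $\{p'(1)-p(1)\ge\delta\}$ that has positive measure. The marginals of this restriction are ensembles with the same initial distribution. They give different means to $p(1)$, which completes the proof.
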